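\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\pb}{p_{\rm brain}}
\newcommand{\pe}{p_{\rm exp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\rd}{{\rm d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\eps}{\epsilon}

\title{Which projective fields turn neural samples into a\\ probabilistic population code?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensory neurons may represent beliefs by sampling latent variables, or by a probabilistic population code (PPC) in which log probabilities are linear in firing rates. Shivkumar et al.\ (2018) argued that sampling in a linear Gaussian image model yields a linear PPC, whatever the prior and the projective fields. Here, we ask which projective fields achieve this, and at what cost. We consider independent Poisson latents with bounded total prior activity, images of fixed dimension, and a finite set of stimuli in Gaussian noise. The answer depends on the norms, or gains, of the fields. If all gains equal one, every linear PPC loses an amount of information that stays bounded away from zero, for any number of neurons and samples. If gains may range over $[1-\eps,1+\eps]$, for any fixed $0<\eps<1$, this floor disappears. With unlimited neurons and $t$ independent samples, the smallest achievable loss is $t^{-1}(1/\eps)^{(1+o(1))\log t/\log\log t}$. With unlimited samples and $\kappa$ neurons per task dimension, it is $\exp(-\kappa\log\kappa+O(\kappa))$. The floor and the law in $t$ also hold for binary latents whose prior odds are at most a small constant times $t^{-1/2}$.
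\end{abstract}

\section{Introduction}

A belief held by a sensory area can only guide behavior if other areas can read it. Two families of models describe how such beliefs are stored, and they make different promises about the readout.

In a linear Probabilistic Population Code (PPC, \cite{Ma2006}), firing rates $\bar x$ specify a distribution over a stimulus $s$ through
\begin{equation}\label{eq:ppc}
q(s|\bar x)\;\propto\; g(s)\exp\left[h(s)^\top\bar x\right].
\end{equation}
A downstream area then obtains log probabilities from weighted sums of its inputs. In sampling-based models \cite{Hoyer2003,Fiser2010,Orban2016}, responses are draws from a posterior over the latents of an internal model, for instance a sparse linear model of the image \cite{Olshausen1996}. Such a model makes no reference to $s$, and so makes no immediate promise about reading it out.

Shivkumar et al.\ \cite{Shivkumar2018} connected the two families (see also \cite{Lange2023}). They argued that many samples from a linear Gaussian image model form a linear PPC, with kernels given by the overlap of the stimulus with each projective field. As we explain below, their limit omits a term that depends on the prior. For a Gaussian prior this term is affine in the image and can be absorbed into $g$ and $h$. For spike-count latents it is nonlinear. One might still expect their conclusion to hold, with different kernels, once the population is sufficiently overcomplete. This makes the question one about the projective fields: which sets of fields allow a linear PPC, and how many neurons and samples does it take? To our knowledge it has not been studied.

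We answer it for Poisson latents with bounded total prior activity, a fixed image dimension, and finitely many stimuli in Gaussian noise. First, we show that a linear readout has to estimate the derivative of a function at the blank image from its values at the projective fields. Second, we show that fields of equal norm cannot do this, however many there are. Third, we show that any interval of norms suffices, and derive matching upper and lower bounds on the cost in samples and in neurons. Finally, we extend the floor and the cost in samples to rarely active binary neurons.

\section{A sampling-based model with spike-count latents}

Let $\varphi_\sigma$ be the density of a centered Gaussian on $\RR^d$ with variance $\sigma^2>0$ per pixel. The brain models the image by $p(I|x)=\varphi_\sigma(I-Ax)$, where the columns $a_1,\ldots,a_N$ of $A$ are the projective fields. Under the prior, the $x_n$ are independent Poisson variables with means $\lambda_n>0$. Models of this kind learn Gabor-like fields from natural images \cite{Vafaii2024}. We call $|a_n|$ the \emph{gain} of neuron $n$. Since $x_n$ is a count, the gain cannot be removed by rescaling $x_n$. A \emph{population} is any finite choice of fields and prior means with
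\begin{equation}\label{eq:pop}
\sum_n\lambda_n\le\Lambda,\qquad 1-\eps\le|a_n|\le1+\eps,
\end{equation}
where $\Lambda>0$ and $0\le\eps<1$. The first condition keeps the contrast that the brain expects bounded as neurons are added. Because $x=0$ has prior probability at least $e^{-\Lambda}$, the brain's marginal density over images satisfies
\begin{equation}\label{eq:pb}
e^{-\Lambda}\varphi_\sigma(I)\;\le\;\pb(I)\;\le\;\varphi_\sigma(0).
\end{equation}
Given $I$, the neurons draw $t$ independent samples from $p(x|I)$, with mean $\bar x$. For $t=\infty$ we set $\bar x=r(I):=\E[x|I]$.

The experimenter draws $s$ from a finite set, with positive probabilities, and presents $I$ with density $\varphi_\tau(I-T(s))$, where $\tau>0$. Relative to a reference stimulus $s_0$, the log odds of the ideal posterior $\pe(s|I)$ are
\[
v_s^\top I+b_s,\qquad v_s=\big(T(s)-T(s_0)\big)/\tau^2,
\]
for some constants $b_s$. The $v_s$ span a space $V$ whose dimension $k$ we call the task dimension. We assume $k\ge1$.

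The \emph{loss} of a linear PPC (\ref{eq:ppc}) is
\[
\Ls=\E\,\mathrm{KL}\big(\pe(\cdot|I)\,\big\|\,q(\cdot|\bar x)\big),
\]
averaged over the experimenter's images and the samples. By the chain rule, $\Ls$ is the information about $s$ lost in sampling, plus the divergence of $q$ from the exact posterior given the responses. The first part is zero if $t=\infty$ and the span of the fields contains $V$. Indeed, $Ar(I)$ is the gradient of $\sigma^2\log\E_{\rm prior}\exp[(I^\top Ax-|Ax|^2/2)/\sigma^2]$, which is strictly convex along that span, so $r(I)$ determines every $v_s^\top I$. In that case $\Ls$ measures exactly how far the code is from a linear PPC.

\section{Neural samples approach a linear PPC only if gains are diverse}\label{sec:main}

Fix $d$, $\sigma$, $\Lambda$ and the experiment. Let $L_\eps(N,t)$ be the infimum of $\Ls$ over all populations (\ref{eq:pop}) with at most $N$ neurons, and over all $g>0$ and $h$. For $N=\infty$ any finite number of neurons is allowed. In this section we derive three results.

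\begin{theorem}[Equal gains]\label{th:floor}
There is a $c>0$ such that $L_0(N,t)\ge c$ for all $1\le N,t\le\infty$.
\end{theorem}

\begin{theorem}[Cost in samples]\label{th:samples}
For fixed $0<\eps<1$, as $t\to\infty$,
\[
L_\eps(\infty,t)=\frac1t\left(\frac1\eps\right)^{(1+o(1))\log t/\log\log t}.
\]
\end{theorem}

\begin{theorem}[Cost in neurons]\label{th:neurons}
For fixed $0<\eps<1$ there are $c,C>0$ such that, for all sufficiently large $\kappa=N/k$,
\[
(c/\kappa)^{\kappa}\;\le\;L_\eps(N,\infty)\;\le\;(C/\kappa)^{\kappa}.
\]
\end{theorem}

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,\sigma,\Lambda$, the experiment and, from the subsection on diverse gains onward, on $\eps$. They never depend on the population, the readout or $t$. In all lower bounds we may and do assume $\Ls\le1$.

\subsection*{The readout has to estimate a derivative}

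Define $R(I,z)=\pb(I-z)/\pb(I)$, and let $e_n$ be the $n$th unit vector. The Poisson prior satisfies $\E[x_nf(x)]=\lambda_n\E f(x+e_n)$ \cite{Chen1975}. Applying this once and twice to the likelihood gives
\begin{equation}\label{eq:rates}
r_n(I)=\lambda_nR(I,a_n),\qquad
\E[x_nx_{n'}|I]=\lambda_n\lambda_{n'}R(I,a_n+a_{n'})+1_{n=n'}\lambda_nR(I,a_n).
\end{equation}
The first identity is a version of Robbins' formula. Differentiating $\pb$ gives Tweedie's formula (both appear in \cite{Robbins1956}):
\begin{equation}\label{eq:tweedie}
I=Ar(I)-\sigma^2\nabla\log\pb(I)=Ar(I)+\sigma^2\nabla_zR(I,0).
\end{equation}
The limit in \cite{Shivkumar2018} has $Ar(I)$ in the place of $I$, and so omits the last term.\footnote{That derivation replaces an integral against a Gaussian of variance $O(1/t)$ by the integrand's value at the Gaussian's mean. The integrand is $\pb(I)^{-t}$, which moves the peak by an amount that does not vanish with $t$.}

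We write the log odds of an arbitrary linear PPC as
\[
h_s^\top\bar x+b_s+w_{s,0},\qquad h_{s,n}=v_s^\top a_n+w_{s,n},
\]
so that $w=0$ gives the kernels of \cite{Shivkumar2018}. Let $\Delta_s$ be these log odds minus the ideal ones. By equations (\ref{eq:rates}) and (\ref{eq:tweedie}),
\begin{equation}\label{eq:mu}
\E[\Delta_s|I]=\mu_s[R(I,\cdot)],\quad\text{where}\quad
\mu_s[f]=w_{s,0}f(0)+\sum_n\lambda_nw_{s,n}f(a_n)-\sigma^2v_s^\top\nabla f(0).
\end{equation}
Hence, a linear PPC is a rule for numerical differentiation whose nodes are the projective fields, and $\mu_s$ is the error of that rule. We write $W_s=\sum_n\lambda_n|w_{s,n}|$ for the size of its weights.

\subsection*{From log odds to information loss}

We need bounds on $\Ls$ in terms of $\mu_s$ that hold for all populations at once. For fixed $I$ and $\bar x$, let $\langle\cdot\rangle$ be the average over $s\sim\pe(\cdot|I)$. The divergence in the definition of $\Ls$ is then $K=\log\langle e^{\Delta-\langle\Delta\rangle}\rangle$.

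\paragraph{Upper bound.}
Put $U=I-Ax$. For complex $z$ we have $R(I,z)=e^{-z^\top z/2\sigma^2}\E[e^{z^\top U/\sigma^2}|I]$. By (\ref{eq:pb}),
\[
\E[e^{|U|^2/2\sigma^2}|I]=\varphi_\sigma(0)/\pb(I)\le e^{\Lambda+|I|^2/2\sigma^2}.
\]
Take $\theta=\min(1,\sigma^2/4\tau^2)$. The inequality $|z||U|\le\theta|U|^2/2+|z|^2/2\theta$ and Jensen's inequality show that the entire function $R(I,\cdot)$ obeys
\begin{equation}\label{eq:growth}
|R(I,z)|\le H(I)\,e^{|z|^2/\theta\sigma^2},\qquad H(I)=e^{\Lambda+|I|^2/8\tau^2}.
\end{equation}
Note that $\E H^2\le C$ under the experimenter's images. Equations (\ref{eq:rates}) and (\ref{eq:growth}), with Cauchy--Schwarz, give $\E[(h_s^\top x)^2|I]\le CH(I)\sum_n\lambda_nh_{s,n}^2$. By Hoeffding's lemma, $K\le(\max\Delta-\min\Delta)^2/8\le\frac12\sum_s\Delta_s^2$. Splitting $\E\Delta_s^2$ into bias and variance, we obtain
\begin{equation}\label{eq:upper}
\Ls\le C\sum_s\left(\E\,\mu_s[R(I,\cdot)]^2+\frac{1+\sum_n\lambda_nw_{s,n}^2}{t}\right).
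\end{equation}

\paragraph{Lower bounds.}
Let $p_{\min}=\min_s\pe(s|I)$ and $y=\max_s\Delta_s-\langle\Delta\rangle\ge0$. Then
\[
K\ge\log\big(1+p_{\min}(e^y-1-y)\big)\ge p_{\min}\log(e^y-y)\ge p_{\min}\log\cosh y\ge\tfrac13p_{\min}\min(y,y^2).
\]
Every $\Delta_s-\langle\Delta\rangle$ lies in $[-y/p_{\min},y]$, and $\Delta_{s_0}=0$. Therefore $|\Delta_s|\le6p_{\min}^{-2}(\sqrt K+K)$. Moreover $p_{\min}\ge ce^{-C|I|}$, and the experimenter's image density is at least $ce^{-|I|^2/\tau^2}$. It follows that
\begin{equation}\label{eq:L1}
\int\E\big[|\Delta_s|\,\big|\,I\big]\,e^{-2|I|^2/\tau^2}\rd I\le C\sqrt\Ls.
\end{equation}

This inequality has two consequences. For a test function $\phi$, possibly complex, put
\[
G_\phi(z)=\int\phi(I)\,\pb(I-z)\,\rd I,\qquad\|\phi\|_*=\sup_I|\phi(I)|e^{2|I|^2/\tau^2}.
\]
By (\ref{eq:mu}), $\mu_s[G_\phi]=\int\phi\,\pb\,\E[\Delta_s|I]\,\rd I$. Since $\pb$ is bounded,
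\begin{equation}\label{eq:test}
|\mu_s[G_\phi]|\le C\sqrt\Ls\,\|\phi\|_*.
\end{equation}

Second, sampling noise limits the weights when $t$ is finite. Given $I$, draw a second independent run of samples $x'^{(i)}$, and let $X_i=h_s^\top(x^{(i)}-x'^{(i)})$. These variables are independent and symmetric. Khintchine's inequality, $\E|\sum_i\pm c_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ for independent fair signs \cite{Szarek1976}, and Cauchy--Schwarz give, conditionally on $I$,
\[
2\,\E|\Delta_s|\;\ge\;\frac1t\E\Big|\sum_iX_i\Big|\;\ge\;\frac{\E|X_1|}{\sqrt{2t}}.
\]
For $|I|\le1$ we have $p(x=0|I)\ge c$ and $p(x=e_n|I)\ge c\lambda_n$, so that $\E|X_1|\ge c\sum_n\lambda_n|h_{s,n}|$. Restricting (\ref{eq:L1}) to $|I|\le1$ yields
\begin{equation}\label{eq:weights}
W_s\le C\big(1+\sqrt{t\Ls}\big).
\end{equation}

\subsection*{Equal gains}

A polynomial that vanishes at the origin and at all fields, but has nonzero slope along $v_s$ at the origin, is differentiated incorrectly by every rule (\ref{eq:mu}). We now turn such a polynomial into a test function. Multiplying (\ref{eq:tweedie}) by $\pb$ gives, for each pixel $i$,
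\begin{equation}\label{eq:stein}
I_i\,\pb(I)+\sigma^2\partial_i\pb(I)-\sum_n\lambda_na_{n,i}\,\pb(I-a_n)=0.
\end{equation}
Replace $I$ by $I-z$ and integrate against a smooth, compactly supported $\phi$. The result is
\begin{equation}\label{eq:raise}
z_iG_\phi(z)=G_{D_i\phi}(z),\qquad
D_i\phi(I)=I_i\phi(I)-\sigma^2\partial_i\phi(I)-\sum_n\lambda_na_{n,i}\,\phi(I+a_n).
\end{equation}
The $D_i$ are the classical raising operators for the Appell polynomials of $\pb$. Each enlarges the support by at most $2$, and the coefficients of its shifts have total size at most $2\Lambda$, whatever $N$ is.

Fix $s$ with $v_s\ne0$ and a smooth nonzero $\phi_0\ge0$ with compact support. Let
\[
P(z)=(v_s^\top z)(1-z^\top z),\qquad\phi=P(D)\phi_0.
\]
Then $\|\phi\|_*\le C$ and $G_\phi=PG_{\phi_0}$. By (\ref{eq:pb}), $G_{\phi_0}(0)\ge c$. If all gains equal one, $G_\phi$ vanishes at $0$ and at every $a_n$, so
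\[
\mu_s[G_\phi]=-\sigma^2|v_s|^2G_{\phi_0}(0)
\]
for every choice of weights. Equation (\ref{eq:test}) gives $\Ls\ge c$, which proves Theorem \ref{th:floor}. \qed

\medskip
If the gains take finitely many prescribed values $\gamma_i\in(0,2)$, the polynomial $(v_s^\top z)\prod_i(1-z^\top z/\gamma_i^2)$ gives a floor in the same way. The floor is also stable. For gains within $1\pm\eps$ we have $|G_\phi(a_n)|\le C\eps$, and hence $c\le C\sqrt\Ls+C\eps W_s$. With (\ref{eq:weights}), this shows that $\Ls\ge c/(1+\eps^2t)$ for all finite $t$ and all sufficiently small $\eps$.

\subsection*{Size of the floor}

In a related local problem we can make the obstruction explicit. Let $\tau=\sigma$ and $T(s)=su$, with $|u|=1$ and $s$ near zero. The image carries Fisher information $J=\sigma^{-2}$. The rates carry linear Fisher information $J_{\rm lin}=\sup_h(\partial_s\E\,h^\top r)^2/\mathrm{Var}(h^\top r)$ \cite{Beck2011}, evaluated at $s=0$. We claim that, with the supremum taken over unit-gain populations of any size,
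\begin{equation}\label{eq:fisher}
\limsup_{\Lambda\to0}\;\sup\frac{J_{\rm lin}}{J}\;\le\;\Big(1+\sum_{j\ge1}\beta_j\Big)^{-1},\qquad
\beta_j=\prod_{i=1}^j\frac1{2i(2i+d)\sigma^4}.
\end{equation}

The ratio $J_{\rm lin}/J$ is the largest squared correlation of $h^\top r$ with $u^\top I$. It therefore equals $1-\sigma^{-2}\min_w\E\,\mu[R(I,\cdot)]^2$, where $\mu$ has $u$ in the place of $v_s$. Let $P$ be a real polynomial that vanishes at $0$ and on the unit sphere, with $u^\top\nabla P(0)=1$. For $\phi=P(D)\phi_0$, Cauchy--Schwarz gives
\[
\E\,\mu[R(I,\cdot)]^2\ge\frac{\sigma^4G_{\phi_0}(0)^2}{\int\phi^2\,\pb^2/\varphi_\sigma}.
\]
As $\Lambda\to0$, $\pb$ tends to $\varphi_\sigma$ and the shift terms in $P(D)\phi_0$ tend to zero, uniformly over images and populations, while the support of $\phi$ stays bounded. Next, let $\phi_0$ tend to $1$ through dilations of a smooth cutoff. We have $(I-\sigma^2\partial)^\alpha1=\sigma^{|\alpha|}\He_\alpha(I/\sigma)$, where $\He_\alpha$ are the Hermite polynomials. So the bound tends to $\sigma^4/\|P(\sigma\,\cdot)\|^2$, where
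\begin{equation}\label{eq:fischer}
\Big\|\sum_\alpha P_\alpha z^\alpha\Big\|^2=\sum_\alpha\alpha!\,|P_\alpha|^2
\end{equation}
is the Fischer norm. In this norm, multiplication by $z^\top z$ is adjoint to the Laplacian. The orthogonal polynomials $P_j=(u^\top z)(z^\top z)^j$ satisfy $\nabla^2P_j=2j(2j+d)P_{j-1}$, and hence $\|P_j(\sigma\,\cdot)\|^2=\sigma^2/\beta_j$, with $\beta_0=1$. Take $P=P_0-\Omega^{-1}\sum_{j=1}^m\beta_jP_j$ with $\Omega=\sum_{j=1}^m\beta_j$. The bound becomes $\sigma^2\Omega/(1+\Omega)$, and $m\to\infty$ gives (\ref{eq:fisher}).

For $8\times8$ patches and $\sigma=0.2$, the right side of (\ref{eq:fisher}) is below $1.2\%$. In this sparse limit, then, almost all of the information is inaccessible to a linear readout. The bound tends to one when $d\sigma^4$ is large.

\subsection*{Diverse gains}

From now on, fix $0<\eps<1$. The map $Y(y)=(1+\eps^2-y)/2\eps$ sends the interval of squared gains onto $[-1,1]$. The Chebyshev polynomial $\Ch_j$ satisfies
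\begin{equation}\label{eq:cheb}
\Ch_j(Y(0))=\tfrac12(\eps^{-j}+\eps^j).
\end{equation}
Choose gains $\gamma_1,\ldots,\gamma_j$ such that $y_i=Y(\gamma_i^2)$ are the zeros of $\Ch_j$. If $f$ is a polynomial of degree at most $2j$, then $(f(\gamma)-f(-\gamma))/2\gamma$ has degree less than $j$ in $\gamma^2$. Lagrange interpolation gives
\begin{equation}\label{eq:rule}
f'(0)=\sum_{i=1}^j\ell_i\,\frac{f(\gamma_i)-f(-\gamma_i)}{2\gamma_i},\qquad
\ell_i=\frac{\Ch_j(Y(0))}{\Ch_j'(y_i)\,(Y(0)-y_i)}.
\end{equation}
Since $|\Ch_j'(y_i)|\ge j$ and $Y(0)>1$, we have $|\ell_i|\le C\eps^{-j}/j$.

Let $u_1,\ldots,u_k$ be an orthonormal basis of $V$. Take the $N=2jk$ fields $\pm\gamma_iu_l$, with $\lambda_n=\Lambda/2N$. Set $w_{s,0}=0$, and give the field $\pm\gamma_iu_l$ the weight defined by
\[
\lambda_nw_{s,n}=\pm\sigma^2(v_s^\top u_l)\,\ell_i/2\gamma_i.
\]
Then $|w_{s,n}|\le C\eps^{-j}$. By (\ref{eq:growth}) and Cauchy's estimate on the circle of radius $\sqrt m$, the $m$th Taylor coefficient of $\gamma\mapsto R(I,\gamma u_l)$ is at most $H(I)(C/\sqrt m)^m$. The remainder after degree $2j$ is thus at most $H(I)(C/j)^j$ for $|\gamma|\le2$. By (\ref{eq:rule}), only this remainder contributes to $\mu_s$. Substituting into (\ref{eq:upper}), we find
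\begin{equation}\label{eq:achieve}
\Ls\le C\eps^{-2j}\left[\Big(\frac Cj\Big)^{2j}+\frac1t\right].
\end{equation}
The smallest $j$ with $(C/j)^{2j}\le1/t$ has $2j=(1+o(1))\log t/\log\log t$, which gives the upper bound in Theorem \ref{th:samples}. Taking $t=\infty$ and $j=\lfloor\kappa/2\rfloor$ gives the upper bound in Theorem \ref{th:neurons}.

Any further neurons within the budget (\ref{eq:pop}) can be added with $w_{s,n}=0$, and (\ref{eq:achieve}) still holds. Using a basis of $\RR^d$ instead of $V$ gives one population of $2jd$ neurons that serves every task.

For convergence alone, the fields need not be designed at all. Draw $a_1,a_2,\ldots$ independently from any density on the shell $1-\eps\le|z|\le1+\eps$. Consider the entire functions that are real on $\RR^d$, with norm $\sup_z|f(z)|e^{-|z|^2/\theta\sigma^2}$. Let $\delta_N$ be the largest value of $|\nabla f(0)|$ among functions of norm at most one that vanish at $a_1,\ldots,a_N$. Almost surely the fields are dense in a set of positive measure, so Montel's theorem and the identity theorem give $\delta_N\to0$. By the Hahn--Banach theorem there are weights for which $\mu_s$ has norm at most $\sigma^2|v_s|\delta_N$. Equations (\ref{eq:growth}) and (\ref{eq:upper}) then give $\Ls\le C\delta_N^2\to0$ at $t=\infty$, for any admissible prior means. Normalizing the same fields brings back the floor.

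\subsection*{Testing the readout with polynomials of high degree}

For matching lower bounds we need polynomials of growing degree $m$. The test function $P(D)\phi_0$ is then too costly: its support may have radius of order $m$, and we only get $\|\phi\|_*\le e^{Cm^2}\|P\|$. We will instead match the Taylor series of $P$ up to degree $m$. We show that there is a constant $C_1\ge2\sqrt d$ such that, for every $m\ge1$ and every $P$ of degree at most $m$,
\begin{equation}\label{eq:key}
|\mu_s[P]|\le\|P\|\left(C_1^m\sqrt\Ls+\Theta_m\right),\qquad
\Theta_m=\sum_{|\alpha|>m}\Big(\frac{C_1}{\sqrt m}\Big)^{|\alpha|}\,|\mu_s[z^\alpha]|.
\end{equation}
Here $\|P\|$ is the norm (\ref{eq:fischer}).

The characteristic function of $\pb$ is $e^{-\sigma^2|\xi|^2/2+\psi(\xi)}$, where $\psi(\xi)=\sum_n\lambda_n(e^{ia_n^\top\xi}-1)$ satisfies $|\psi|\le2\Lambda$. Choose $j_0$, depending only on $\Lambda$, such that the truncated series $E=\sum_{j\le j_0}(-\psi)^j/j!$ makes $\omega=e^\psi E$ satisfy $|\omega-1|\le1/4$. We will use only
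\begin{equation}\label{eq:omega}
|\omega(\xi)-1|\le1/2\qquad\text{for all }\xi\in\RR^d.
\end{equation}
Put $\eta=\tau/4$, and let $\rd\nu=c_\nu e^{-(\sigma^2+\eta^2)|\xi|^2/2}\rd\xi$ be a Gaussian probability measure, with $L^2$ norm $\|\cdot\|_\nu$. For a complex polynomial $Q$ of degree at most $m$, define
\[
\phi(I)=c_\nu\int Q(\xi)E(\xi)\,e^{-\eta^2|\xi|^2/2+i\xi^\top I}\,\rd\xi,\qquad\text{so that}\qquad
G_\phi(z)=\int Q\,\omega\,e^{i\xi^\top z}\,\rd\nu.
\]

The entire function $G_\phi$ agrees with $P$ up to degree $m$ exactly when
\[
\int QS\,\omega\,\rd\nu=\big(S(-i\partial)P\big)(0)\qquad\text{for all polynomials $S$ of degree at most $m$}.
\]
This is a square linear system for $Q$. For $S=\overline Q$, the real part of the left side is at least $\|Q\|_\nu^2/2$ by (\ref{eq:omega}). The system is therefore invertible, and its solution satisfies $\|Q\|_\nu^2/2\le\|Q\|\,\|P\|$. To compare the two norms, note that
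\[
\|\He_j\|^2=j!\sum_l\frac{j!}{l!^2(j-2l)!}\,4^{-l}\le2^jj!.
\]
Expanding $Q$ in the at most $(m+1)^d$ Hermite polynomials that are orthonormal for $\nu$ gives $\|Q\|\le C^m\|Q\|_\nu$. Hence both $\|Q\|_\nu$ and $\|Q\|$ are at most $C^m\|P\|$.

Next we bound $\phi$. The function $E$ is a finite sum $\sum_yc_ye^{i\xi^\top y}$ with $|y|\le2j_0$ and $\sum_y|c_y|\le e^{2\Lambda}$. So $\phi(I)$ is a constant times $\sum_yc_y\,(Q(-i\partial)\varphi_\eta)(I+y)$. Cram\'er's inequality, $|\He_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$ \cite[22.14.17]{AS1964}, gives
\[
|\partial^\alpha\varphi_\eta(I+y)|\le C^{1+|\alpha|}\sqrt{\alpha!}\,e^{-|I|^2/8\eta^2}.
\]
Since $1/8\eta^2=2/\tau^2$, we conclude that $\|\phi\|_*\le C^m\|P\|$.

Finally, the coefficient of $z^\alpha$ in $G_\phi$ has modulus at most $\frac32\|Q\|_\nu\|\xi^\alpha\|_\nu/\alpha!$. We have $\|\xi^\alpha\|_\nu\le C^{|\alpha|}\sqrt{\alpha!}$ and $\alpha!\ge(|\alpha|/ed)^{|\alpha|}$. For $|\alpha|>m$ the coefficient is therefore at most $\|P\|(C/\sqrt m)^{|\alpha|}$. Applying $\mu_s$ to the Taylor series of $G_\phi$ and using (\ref{eq:test}) proves (\ref{eq:key}).

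There are at most $d^l$ multi-indices of degree $l$. So, for all $m$ above a constant and any $M\ge0$,
\begin{equation}\label{eq:tail}
|\mu_s[z^\alpha]|\le5^{|\alpha|}M\ \text{ for all }|\alpha|>m
\qquad\Longrightarrow\qquad\Theta_m\le M\,(C/\sqrt m)^m.
\end{equation}

\subsection*{The cost in samples}

Take any population and any readout. Fix $s$ with $v_s\neq0$, and let
\[
P(z)=(v_s^\top z)\,\Ch_j\big(Y(z^\top z)\big).
\]
This polynomial vanishes at $0$ and has modulus at most $2|v_s|$ at every field. By (\ref{eq:cheb}),
\[
\tfrac12\sigma^2|v_s|^2\eps^{-j}\le|\mu_s[P]|+2|v_s|W_s.
\]
It has degree $2j+1$ and coefficients of total size at most $C^j$, so $\|P\|\le(Cj)^j$. We apply (\ref{eq:key}) with $m=4j$. For $|\alpha|\ge2$ we have $|\mu_s[z^\alpha]|\le2^{|\alpha|}W_s$. By (\ref{eq:tail}), $\|P\|\Theta_m\le(C/j)^jW_s\le W_s$ for large $j$. Hence, for some constant $C_2$,
\begin{equation}\label{eq:tradeoff}
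\eps^{-j}\le(C_2j)^j\sqrt\Ls+CW_s.
\end{equation}
Let $j$ be the largest integer with $(C_2j)^j\le\sqrt t$, so that $2j=(1+o(1))\log t/\log\log t$. By (\ref{eq:weights}), $\eps^{-j}\le C(1+\sqrt{t\Ls})$. For large $t$ this gives $\Ls\ge c\,\eps^{-2j}/t$, which completes the proof of Theorem \ref{th:samples}. \qed

\subsection*{The cost in neurons}

At $t=\infty$ nothing limits the weights. We use instead that $\mu_s$ has few nodes. Take any population with at most $N$ neurons, and repeat fields if necessary so that the list $a_1,\ldots,a_N$ has $N$ entries. Throughout, $N$ is large.

We first remove $\Theta_m$ from (\ref{eq:key}), for each $s$. Let $M$ be the largest $|\mu_s[z^\alpha]|$ over $\alpha\in\{0,\ldots,N+1\}^d$. For each pixel $i$, $\mu_s$ annihilates all multiples of $z_i^2\prod_n(z_i-a_{n,i})$, whose roots $y_0,\ldots,y_{N+1}$ lie in $[-2,2]$. Write the remainder of $z_i^l$ modulo this polynomial in Newton's form. Its $j$th term is $\prod_{j'<j}(z_i-y_{j'})$ times a divided difference of modulus at most $\binom lj2^{l-j}$. The coefficients of the remainder thus have total size at most $\sum_j\binom lj2^{l-j}3^j=5^l$. Reducing each variable in turn gives $|\mu_s[z^\alpha]|\le5^{|\alpha|}M$ for all $\alpha$.

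Set $m=4dN$. The monomials that define $M$ have degree at most $m$ and norm at most $(N+1)!^{d/2}$. Equations (\ref{eq:tail}) and (\ref{eq:key}) give
\[
\Theta_m\le C^NN^{-2dN}M,\qquad M\le C^NN^{dN/2}\big(\sqrt\Ls+\Theta_m\big).
\]
Together these imply $\Theta_m\le\sqrt\Ls$ for large $N$.

Now let $F$ be holomorphic on the polydisc $\mathcal D=\{z:\max_i|z_i|<\sqrt N\}$, with $|F|\le1$. Its Taylor coefficients are at most $N^{-|\alpha|/2}\le(C_1/\sqrt m)^{|\alpha|}$. So the terms of degree above $m$ contribute at most $\Theta_m$ to $\mu_s[F]$. The remaining polynomial $P$ has $\|P\|^2\le\sum_{|\alpha|\le m}(m/N)^{|\alpha|}\le C^N$. By (\ref{eq:key}), for every $s$,
\begin{equation}\label{eq:holo}
|\mu_s[F]|\le C^N\sqrt\Ls.
\end{equation}

It remains to find such an $F$ that vanishes at all nodes and has a large slope. A scalar Blaschke product would lose a factor of order $N^{-1/2}$ for every neuron. A matrix product of Potapov's type \cite{Potapov1955} spreads this cost over the $k$ task dimensions.

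The average of $\log|u^\top a_n|$ over unit vectors $u$ is at least $-C$. So some unit vector $u$ has $\prod_n|u^\top a_n|\ge c^N$. Put $\zeta(z)=u^\top z/\sqrt{dN}$, which maps $\mathcal D$ into the unit disc, and $\zeta_n=\zeta(a_n)$. Identify $V$ with $\RR^k$, and let $\pi$ be the orthogonal projection onto $V$. Define $k\times k$ matrices recursively by $B_0=1$ and
\[
B_n(\zeta)=B_{n-1}(\zeta)\left(1-\Pi_n+\frac{\zeta-\zeta_n}{1-\zeta_n\zeta}\,\Pi_n\right),
\]
where $\Pi_n$ is a real orthogonal projection of rank one whose range contains $B_{n-1}(\zeta_n)^\top\pi a_n$. By construction, $B=B_N$ satisfies $(\pi a_n)^\top B(\zeta_n)=0$ for all $n$, and it has operator norm at most one on the unit disc. Also $|\det B(0)|=\prod_n|\zeta_n|\ge(c/\sqrt N)^N$. Some real unit vector $u'$ therefore has $|B(0)u'|\ge(c/\sqrt N)^{N/k}$. The function
\[
F(z)=(\pi z)^\top B(\zeta(z))\,u'/\sqrt{dN}
\]
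is bounded by one on $\mathcal D$ and vanishes at $0$ and at every field. Hence
\[
\mu_s[F]=-\sigma^2v_s^\top B(0)u'/\sqrt{dN}.
\]
Because the $v_s$ span $V$, some $s$ has $|v_s^\top B(0)u'|\ge c|B(0)u'|$. Equation (\ref{eq:holo}) gives $\Ls\ge C^{-N}N^{-N/k}\ge(c/\kappa)^\kappa$, which completes the proof of Theorem \ref{th:neurons}. \qed

\section{Rarely active binary neurons have the same floor and sample cost}

Binary latents are a common alternative to spike counts \cite{Bornschein2013}, and they make each firing rate a posterior probability \cite{Shivkumar2018}. Let the $x_n\in\{0,1\}$ be independent under the prior, with odds $\lambda_n$ that satisfy (\ref{eq:pop}).

\begin{theorem}\label{th:binary}
There is a $c_0>0$, depending only on $d,\sigma,\Lambda$ and the experiment, such that Theorem \ref{th:floor} (for finite $t$) and Theorem \ref{th:samples} hold for binary populations with $\max_n\lambda_n\le\rho:=c_0/\sqrt t$.
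\end{theorem}

We go through the changes to section \ref{sec:main}, with constants that do not depend on $c_0\le1/2$. The prior still gives $x=0$ probability at least $e^{-\Lambda}$, and gives $x=e_n$ that probability times $\lambda_n$. So (\ref{eq:pb}), (\ref{eq:tweedie}), (\ref{eq:growth}), (\ref{eq:L1}) and (\ref{eq:weights}) are unchanged. The Poisson identity becomes $\E[x_nf(x)]=\lambda_n\E[(1-x_n)f(x+e_n)]$. The right sides of (\ref{eq:rates}) are now upper bounds, and
\[
\pb(I)\,r_n(I)=\lambda_n\pb(I-a_n)-\lambda_n\chi_n(I),\qquad\chi_n(I)=\E_{\rm prior}[x_n\varphi_\sigma(I-Ax-a_n)].
\]
Here $|\chi_n|+|\nabla\chi_n|\le C\rho$ and $0\le\chi_n/\pb\le\lambda_nR(I,2a_n)\le C\rho H$. Thus $\E[\Delta_s|I]$ differs from $\mu_s[R(I,\cdot)]$ by $\sum_n\lambda_nw_{s,n}\chi_n/\pb$.

In (\ref{eq:upper}) this adds at most $C\rho^2W_s^2\le C\sum_n\lambda_nw_{s,n}^2/t$, so (\ref{eq:upper}) remains true. Replace each neuron of our construction by enough binary copies, dividing $\lambda_n$ among them and keeping $w_{s,n}$. This leaves $\mu_s$ unchanged, and (\ref{eq:achieve}) follows.

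In (\ref{eq:test}), $\sqrt\Ls$ is replaced by $\sqrt\Ls+\rho W_s$. The factor $e^\psi$ in the characteristic function is replaced by $\prod_n(1+\lambda_ne^{ia_n^\top\xi})/(1+\lambda_n)=e^{\psi+O(\rho)}$, so (\ref{eq:omega}) holds for small $c_0$. Hence (\ref{eq:key}) holds with $\sqrt\Ls+\rho W_s$ in the place of $\sqrt\Ls$. The extra term in (\ref{eq:tradeoff}) is at most $\sqrt t\,\rho W_s\le W_s$, and the lower bound of Theorem \ref{th:samples} follows as before.

For equal gains, the left side of (\ref{eq:stein}) now equals $-\sum_n\lambda_na_{n,i}\chi_n$. With $P$ and $\phi$ as in the proof of Theorem \ref{th:floor}, the function $G_\phi-PG_{\phi_0}$ and its gradient are therefore $O(\rho)$ for $|z|\le2$. Testing with $\phi_0$ shows that $|w_{s,0}|\le C(1+W_s)$. Testing with $\phi$ and using (\ref{eq:weights}) then gives
\[
c\le C\sqrt\Ls+C\rho(1+W_s)\le C\sqrt\Ls+Cc_0.
\]
For small $c_0$ the loss is bounded away from zero. \qed

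\section{Discussion}

We have shown that, for Poisson latents with bounded total prior activity, the agreement between sampling and linear PPCs proposed in \cite{Shivkumar2018} depends on the norms of the projective fields. Adding orientations, phases and positions at a fixed norm leaves a floor on the loss. Allowing an arbitrarily narrow interval of norms removes it. Normalizing the fields is a routine step in dictionary learning \cite{Aharon2006}, but for count-valued latents it changes what can be read out linearly.

The gain has a physiological meaning. As $\Lambda\to0$, equation (\ref{eq:rates}) gives $r_n/\lambda_n\to\exp[(a_n^\top I-|a_n|^2/2)/\sigma^2]$. The gain then sets the slope of a neuron's log rate against the contrast of its preferred pattern. Heterogeneous tuning is known to help decoding in the presence of correlated noise \cite{Shamir2006,Ecker2011}. The effect here is different. With unlimited samples, a complete equal-gain population already holds all the information about $s$, and diverse gains are needed to make the log posterior linear in the rates.

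Our derivation connects to approximation theory in three ways. (1) Polynomials that vanish on a set of directions are the classical obstruction to approximation by ridge functions \cite{LinPinkus1993}. Equation (\ref{eq:raise}) makes an obstruction of this type quantitative, even though every tuning curve changes when a neuron is added. (2) Balancing polynomial degree against noise is the standard approach to stable extrapolation \cite{Demanet2016}, and corrections of the form $\log/\log\log$ appear there for entire functions \cite{Batenkov2018}. Those lower bounds choose the worst function in a class. Ours must hold for the specific functions $R(I,\cdot)$ that the model produces, which is the purpose of (\ref{eq:key}). (3) Factorial rates also govern approximation by finite Gaussian mixtures on the line, where \cite{MaWuYang2024} determines the number of components up to constant factors. For our problem, Theorem \ref{th:neurons} gives the leading constant: a loss of $\delta$ takes $(k+o(1))\log(1/\delta)/\log\log(1/\delta)$ neurons.

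Several limits should be kept in mind. The image dimension is fixed, and we have not tracked how the constants depend on it, so the asymptotic laws may set in late for large images. The weights in (\ref{eq:rule}) are large and alternate in sign, and we have not modeled limited synaptic precision. The loss concerns probabilities rather than choices: in a two-choice task, thresholding the asymptotic rate of a single suitable neuron already gives the ideal decision. We have proved Theorem \ref{th:neurons} only for Poisson latents, and we make no claim about continuous sparse priors or autocorrelated samples.

Finally, the results suggest a comparison that can be made in recorded populations. If a model of this kind applies, then large subpopulations with matched contrast sensitivity should leave a gap between linear and nonlinear probabilistic decoders, and mixing sensitivities should allow that gap to shrink.

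\end{document}
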